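# Fleet-Size-Independent Competitive Ratios for Prediction-Aware Scheduling of Heterogeneous Fast-Responding Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid operator must start and stop generators while seeing demands and prices only $w$ slots ahead. Constant competitive ratios are known when all generators share their cost parameters. Otherwise, the known guarantees for on/off schedules grow linearly, either in the number of generator types or in $\rho=R/(w+1)$. Here $R$ is the largest ratio of a generator's startup cost to its running cost per slot.

We improve the dependence on $\rho$ exponentially, with no dependence on the number of generators. We use the standard model: one bus, linear fuel costs, exact predictions, and no storage, ramping limits or minimum on/off times. Capacities, startup costs and running costs are arbitrary positive numbers. If the incremental fuel costs are within a constant factor of each other, the optimal deterministic ratio, in the worst case over fleets, is $\Theta(\log(2+\rho))$. For unrestricted incremental costs our algorithm loses a further factor $O((\log\log R)^2)$, and we show that some dependence on $\log\log R$ is necessary. For $\rho\ge1$ we also determine, up to an absolute constant factor, the optimal deterministic ratio of metrical task systems with prediction on every finite metric, when each state has a running cost proportional to its distance from the initial state.

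## 1 Introduction

Online generation scheduling weighs the cost of starting a generator against a future that is only partly visible. For identical generators this trade-off is well understood. The algorithm CHASE of Lu et al. [1] is 3-competitive. Menati, Chau and Chen [2] showed how to make better use of a prediction window, and allowed the generators to differ in capacity. Their generators still share one startup cost, one running cost and one incremental cost. They can therefore be ranked once and for all, and each can be assigned its own layer of demand.

A general fleet has no such ranking. One unit is cheap to start, another is cheap to keep running, and a third burns cheap fuel. Which should serve a load depends on how large the load is and how long it lasts. Generic predictive control handles this well when the window exceeds every generator's *break-even time*, the time after which its running cost equals its startup cost. As [2] points out, practical windows are often much shorter. We ask what can be guaranteed for an arbitrary fleet with a short window.

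Let $R$ be the longest break-even time and $\rho=R/(w+1)$. Our contributions are as follows. The first two concern the single-bus, fast-responding model of Sec. 3.

1. We give a deterministic algorithm, LEASE$(w)$, whose ratio does not depend on the number of generators, their capacities or the grid prices. The ratio is $O(\log(2+\rho))$ when the incremental costs are within a constant factor of each other. It is $O(\log(2+\rho)(\log\log(4+R))^2)$ for every fleet.

2. We prove a deterministic lower bound of $\Omega(\log(2+\rho))$, even for equal capacities and equal incremental costs. So the first bound is optimal, and the second is optimal up to its $\log\log$ factors. With unrestricted incremental costs we also prove a lower bound of $\Omega(\min\{\rho,\log\log R\})$.

3. We take up the question in [2] of prediction for general metrical task systems (MTS). For running costs proportional to the distance from the initial state, and $\rho\ge1$, a packing number determines the optimal deterministic ratio on every finite metric, up to a constant factor. On the state space of a large fleet this number is linear in $\rho$. The logarithmic bound thus depends on the structure of power balancing.

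Our constants are not optimized, and for the fleets treated in [1, 2] the algorithms there have better guarantees. LEASE$(w)$ solves integer programs over one window, and we do not claim polynomial running time.

## 2 Related Work

Table 1 compares the closest results. For data centers with $d$ server types and no prediction, Albers and Quedenfeld obtain ratios between $2d$ and $2d+1+\epsilon$, depending on the cost model, and a deterministic lower bound of $2d$ [3, 4].

With prediction, averaging fixed horizon control has ratio $1+\rho$ for fractional decisions [5], and a randomized variant achieves $1+O(\rho)$ for non-convex problems [6]. Shi, Lin and Jiao [7] combine prediction with regularization for fractional covering. For short windows their ratio grows with the number of variables.

| Reference | Heterogeneity | Decisions | Ratio |
|---|---|---|---|
| [1] | none | integral | at most 3 |
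| [2] | capacity | integral | at most 3, decreasing in $w$ |
| [3, 4] | $d$ server types | integral | $\Theta(d)$ |
| [5, 6] | general | fractional or randomized | $1+O(\rho)$ |
| **This work** | general, comparable incremental costs | integral | $\Theta(\log(2+\rho))$ |
| **This work** | general | integral | $O(\log(2+\rho)(\log\log(4+R))^2)$ |

*Table 1: Comparison with earlier work.*

The parking permit problem [8] is the basic online problem with several time scales. Its deterministic ratio equals the number of permit types [9]. Its capacitated versions [10] offer unlimited copies of each permit, whereas each of our generators exists once and also burns fuel. Our first lower bound adapts the adversary of [8, 9]. To get a logarithm of $\rho$, we make it work with a delay and with time scales only a constant factor apart.

We borrow several other ideas:

- Raising all variables of an unmet constraint at the same rate is from Koufogiannakis and Young [11].
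- Holding a unit for its break-even time is used in [3, 4].
- Our charging within a window follows the analysis of greedy set cover [12].
- Our second lower bound embeds the halving game for online hitting of intervals [13].
- Sec. 8 uses the work function algorithm [14, 15] and the averaging argument of [16].

## 3 Energy Generation Scheduling Problem

### 3.1 System Model

We use the model of [1, 2], with every generator parameter allowed to vary.

**Input.** Slot $t\in\{1,\dots,T\}$ has net electricity demand $a(t)\ge0$, heat demand $h(t)\ge0$ and grid price $p(t)\in[0,P_{\max}]$. External heat costs $c_g\ge0$ per unit. Demands are zero after $T$. In slot $t$ an online algorithm knows the input up to slot $t+w$. We write $W=w+1$.

**Local generation.** Generator $n$ has capacity $L_n>0$, startup cost $\beta_n>0$, running cost $c_n>0$ per slot, incremental cost $o_n\ge0$ and heat recovery efficiency $\eta_n\ge0$. As in [1, 2], we assume $o_n\ge\eta_nc_g$. Generators are fast-responding: they have no ramping limits and no minimum on/off times. For a set $S$ of generators, $L(S)$ and $\beta(S)$ denote sums over $S$.

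**Parameters.** Let $R_n=\beta_n/c_n$ and $e_n=o_n+c_n/L_n$, and define
$$R=\max_nR_n,\qquad \rho=\frac RW,\qquad \kappa=\frac{\max_no_n}{\min_no_n},\qquad \alpha=\min\Big\{1,\ \min_n\frac{e_n}{P_{\max}+\eta_nc_g}\Big\}.$$
We set $\kappa=1$ if all $o_n$ vanish, and $\kappa=\infty$ if only some do. The number of distinct generator types is $d$. Logarithms are to base 2 unless indicated.

### 3.2 Problem Formulation

We choose statuses $y_n(t)\in\{0,1\}$ with $y_n(0)=0$, outputs $u_n(t)\ge0$, grid power $v(t)\ge0$ and external heat $s(t)\ge0$. The goal is to minimize
$$\sum_t\Big(p(t)v(t)+c_gs(t)+\sum_n\big(o_nu_n(t)+c_ny_n(t)+\beta_n[y_n(t)-y_n(t-1)]^+\big)\Big)$$
subject to
$$u_n(t)\le L_ny_n(t),\qquad \sum_nu_n(t)+v(t)=a(t),\qquad \sum_n\eta_nu_n(t)+s(t)\ge h(t).$$

OPT denotes the offline minimum, and stars mark a fixed optimal solution. The competitive ratio of an algorithm is the supremum over inputs of its cost divided by OPT.

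## 4 Preliminaries on Offline and Online Solutions

### 4.1 Two Simple Online Algorithms

Divide time into *blocks* of $W$ slots. The whole input of a block is known in its first slot. A *run* of a generator is a maximal interval in which it is on. We will repeatedly use the following fact:
$$\text{if time is cut into intervals of length }D,\text{ a run of length }\tau\text{ meets at most }\tau/D+2\text{ of them.}\tag{1}$$

**Lemma 1.** *Never starting a generator has ratio at most $1/\alpha$. Solving each block optimally, as if all generators were off before it, has ratio at most $\max\{2,1+\rho\}$.*

*Proof.* In every slot, $pa+c_gh\le pv^*+c_gs^*+\sum_n(P_{\max}+\eta_nc_g)u_n^*$ and $e_nu_n^*\le o_nu_n^*+c_ny_n^*$. This gives the first claim. For the second, cut the optimal runs at block boundaries. By (1), a run of cost $\beta_n+c_n\tau$ then costs at most $2\beta_n+(1+\rho)c_n\tau$. ∎

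The ratio is thus at most 2 when $\rho\le1$. Until Sec. 7 we assume $\rho>1$.

### 4.2 Decomposing the Dispatch Cost

Let $H\ge1$ be the least integer such that $M=2^H$ satisfies $2^{M/2}\ge\min\{\kappa,R\}$. Then $H=O(\log\log(4+\min\{\kappa,R\}))$.

**Lemma 2.** *There are $\pi>0$ and integers $j_n\ge0$ such that the nominal costs $\pi_n=\pi2^{j_n}$ and the truncated capacities $\ell_n=\min\{L_n,\beta_n/\pi_n\}$ satisfy:*

*(i) $o_n\le\pi_n\le2e_n$;*

*(ii) if $j_{n'}-j_n>M/2$, then $\ell_n/\beta_n>\ell_{n'}/\beta_{n'}$.*

*Proof.* If all $o_n$ vanish, take $\pi=\min_ne_n$ and $j_n=0$. Otherwise, if $\kappa\le R$, take $\pi=\min_no_n$ and $j_n=\lceil\log(o_n/\pi)\rceil\le M/2$. In both cases (i) holds and (ii) is vacuous.

If $\kappa>R$, take $\pi=\min_ne_n$ and $j_n=\lceil\log(e_n/\pi)\rceil$, which gives (i). Now $L_n\ge c_n/\pi_n\ge\beta_n/(R\pi_n)$, so
$$\frac1{R\pi_n}\le\frac{\ell_n}{\beta_n}\le\frac1{\pi_n}.$$
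If $j_{n'}-j_n>M/2$, then $\pi_{n'}>R\pi_n$, and (ii) follows. ∎

Given the set $S$ of generators that are on, *merit-order dispatch* loads those with $\pi_n<p(t)$ in increasing order of $\pi_n$. It buys the remaining power from the grid and all heat externally.

Let $N_j=\{n:j_n\le j\}$, and let $\omega_j(t)$ be the length of $[\pi2^j,\pi2^{j+1})\cap[0,p(t)]$. For $x<p(t)$, the power supplied at a nominal cost above $x$ is $[a(t)-L(\{n\in S:\pi_n\le x\})]^+$. Integrating over $x$ and using $o_n\le\pi_n$, the fuel, grid and heat cost of the slot is at most
$$c_gh(t)+a(t)\min\{p(t),\pi\}+\sum_{j\ge0}\omega_j(t)\big[a(t)-L(S\cap N_j)\big]^+.\tag{2}$$

We collect the terms of the last sum into $M$ *rows* $r\in\{0,\dots,M-1\}$. For a block $B$ and a schedule $S=(S_t)_{t\in B}$, the *shortage cost* of row $r$ is
$$\Phi_r(S)=\sum_{t\in B}\ \sum_{j\equiv r\ (\mathrm{mod}\ M)}\omega_j(t)\big[a(t)-L(S_t\cap N_j)\big]^+.\tag{3}$$
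It cannot increase when more generators are on.

The *commitment cost* $\operatorname{com}(S)$ is the startup and running cost of $S$ when everything is off beforehand. It is subadditive under slotwise union and under concatenation of schedules.

## 5 Prediction-Aware Online Algorithm

### 5.1 Intuitions

Three observations guide the design.

- **Only $\log\rho$ time scales are uncertain.** A generator with $R_n\le W$ can be scheduled block by block. The others fall into at most $\lceil\log\rho\rceil$ levels of similar break-even time. Within a level, a generator behaves like a lease of fixed length and price about $\beta_n$.

- **Within a level, a budget is enough.** Suppose fuel costs are equal. We need not guess which generators the optimum uses. If we spend a constant factor more on those with the most capacity per unit of startup cost, we have at least as much capacity.

- **Only $\log R$ fuel-cost scales compete.** By Lemma 2(ii), a generator with far cheaper fuel also has more truncated capacity per unit of startup cost, so the greedy rule prefers it anyway. We can therefore treat fuel classes modulo $M$, and cover the $M$ residues by a binary tree of depth $H$.

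### 5.2 Algorithm Description

**Levels and periods.** Generator $n$ is *light* if $R_n\le W$. Otherwise it is *heavy*, and its *level* is the integer $k\ge1$ with $2^{k-1}W<R_n\le2^kW$. We consider only nonempty levels. Their number is
$$K\le\min\{d,\lceil\log\rho\rceil\}.$$
For level $k$, time is divided into *periods* of $2^{k-1}$ blocks.

**Groups.** A *node* is a dyadic subinterval of $\{0,\dots,M-1\}$ of length at most $M/2$. Each residue lies in exactly $H$ nodes. For a row $r$, let $\mathcal Q(r)$ consist of $\{r\}$ and the siblings of the $H$ nodes containing $r$. These $H+1$ nodes partition the residues, and each lies entirely in $[0,r]$ or entirely in $[r+1,M-1]$.

The *group* $\Gamma_{k,Q}$ consists of the level-$k$ generators whose residue $j_n\bmod M$ lies in node $Q$.

**What a budget buys.** Fix a group and a number $z=2^i$ with $i\in\mathbb Z$. List the members with $\beta_n\le z$ in nonincreasing order of the *density* $\ell_n/\beta_n$. Let $G(z)$ be the shortest prefix with total startup cost at least $z$, or the whole list if there is none. Then $\beta(G(z))\le2z$. A budget $b$ buys the set
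$$F(b)=\bigcup_{z\le b}G(z),\qquad\text{which satisfies}\qquad\beta(F(b))\le4b.\tag{4}$$

**Accounts.** Each group has one *account* for every period of its level. The account holds a budget $b$, initially zero. Let $A$ be the union of the sets $F(b)$ over the current accounts of all groups. The *accounts of row $r$* are the current accounts of the groups $\Gamma_{k,Q}$ with $Q\in\mathcal Q(r)$. Each row has $\lambda=K(H+1)$ accounts.

> **Algorithm 1: LEASE$(w)$, executed in the first slot of block $B$**
>
> 1. For each level whose period begins with $B$, replace its accounts by new ones with budget zero.
> 2. Declare all rows open and set the clock $\theta$ to $0$.
> 3. While some row is open:
>    - If a nonempty set $J$ of open rows and a schedule $X=(X_t)_{t\in B}$ satisfy
> $$\operatorname{com}(X)+\sum_{r\in J}\Phi_r(A\cup X)\le\lambda|J|\theta,\tag{5}$$
> then adopt $X$ and close the rows in $J$.
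>    - Otherwise increase $\theta$ continuously until such a pair exists. Meanwhile every open row adds to each of its accounts at unit rate, and $A$ grows accordingly.
> 4. In each slot $t\in B$, run exactly the generators that lie in $A$ or in $X_t$ for some adopted $X$. Dispatch them in merit order.

The schedules $X$ may use any generators. The loop is well defined: there are finitely many pairs $(J,X)$, the set $A$ is a nondecreasing right-continuous step function of $\theta$, and (5) holds for large $\theta$.

## 6 Performance Analysis

Let $\mathrm{OPT}_{\rm hv}\le\mathrm{OPT}$ be the startup and running cost that the optimum spends on heavy generators.

**Theorem 1.** *For every fleet with $\rho>1$ and every input, the cost of LEASE$(w)$ is at most*
$$36KH(H+1)\,\mathrm{OPT}_{\rm hv}+(50H+75)\,\mathrm{OPT}.$$
*Its competitive ratio is therefore*
$$O\Big(\min\{d,\log(2+\rho)\}\cdot\big(\log\log(4+\min\{\kappa,R\})\big)^2\Big).$$

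*Sketch of Proof.* Up to $O(\mathrm{OPT})$, the algorithm pays $O(\lambda)$ per unit of time that a row stays open. The optimum defines a target budget for every account. While one of a row's accounts is below its target, the row's time is charged to that target. Once all its accounts have reached their targets, the leased generators can replace the optimum's heavy generators in that row, and (5) soon closes it. Appendix A gives the full proof. ∎

The factor $K$ multiplies only the commitment cost of the heavy generators. It does not multiply the cost of fuel, grid power or heat.

## 7 Lower Bounds on the Competitive Ratio

In this section $R$ and $w$ are given, $\rho=R/W$, and we consider fleets whose break-even times are at most $R$.

**Theorem 2.** *Let $K\ge1$ be an integer with $4^K\le\rho$, and let $0<\alpha_0\le1/2$. There is a fleet of $K$ generators with equal capacities, equal incremental costs and $\alpha\ge\alpha_0$ on which every deterministic online algorithm has ratio at least $\frac17\min\{K,1/\alpha_0\}$.*

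*Proof.* See Appendix B. ∎

The next theorem shows that differing incremental costs are a separate source of difficulty, even with a single time scale.

**Theorem 3.** *Let $q\ge1$ be an integer with $2q\le\rho$ and $2^{2q+1}\le\log W$. There is a fleet with a common startup cost and a common running cost on which every online algorithm, even a randomized one, has ratio at least $q/6$.*

*Proof.* See Appendix C. ∎

The *optimal ratio* of a class of fleets is the supremum, over the class, of the best deterministic ratio for each fleet.

**Corollary 1.**

*(a) Fix a constant $\kappa_0\ge1$. For fleets with $\kappa\le\kappa_0$, at most $d$ types and $\alpha\ge\alpha_0$, where $0<\alpha_0\le1$, the optimal ratio is*
$$\Theta\big(\min\{\log(2+\rho),\ d,\ 1/\alpha_0\}\big).$$

*(b) Let $R\ge16$ and $\rho\ge1$. For unrestricted fleets, the optimal ratio is*
$$\Omega\big(\log(2+\rho)+\min\{\rho,\log\log R\}\big)\quad\text{and}\quad O\big(\min\{\rho,\ \log(2+\rho)(\log\log R)^2\}\big).$$
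*In particular, it is $\Theta(\rho)$ when $1\le\rho\le\log\log R$.*

*Proof.* The upper bounds follow from Lemma 1 and Theorem 1. Every ratio is at least 1, so for the lower bounds we may assume that the claimed expression exceeds a large constant.

Theorem 2 with $K=\min\{d,\lfloor\log_4\rho\rfloor\}$ gives (a). With $d$ large and $\alpha_0$ small, it also gives the first term of (b). If $W<\sqrt R$, that term is $\Omega(\log R)$ and dominates the second. If $W\ge\sqrt R$, then $\log\log W\ge\log\log R-1$, and Theorem 3 gives the second term. ∎

## 8 General Task System Scenario

Let $(\mathcal X,\operatorname{dist})$ be a finite metric space with initial state $x_0$. In slot $t$ the algorithm picks a state $x_t$ and pays $\operatorname{dist}(x_{t-1},x_t)+f_t(x_t)$. It knows the tasks up to $f_{t+w}$. The tasks are arbitrary real functions that include a running cost:
$$f_t(x)\ge\operatorname{dist}(x_0,x)/R.\tag{6}$$

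**Definition 1.** The *packing index* $\nu$ is the largest $k$ for which some set $S\subseteq\mathcal X$ of $k$ points has all pairwise distances at least $\frac k\rho\max_{x\in S}\operatorname{dist}(x_0,x)$.

**Theorem 4.** *For every finite metric space and every $\rho\ge1$, the optimal deterministic ratio for tasks satisfying (6) is $\Theta(\nu)$. The implied constants are absolute.*

*Proof.* See Appendix D. ∎

For example, in a $D$-dimensional normed space a volume argument gives $\nu\le(1+2\rho/\nu)^D$. Since also $\nu\le2\rho$, the ratio is $O(\rho^{D/(D+1)})$, even for non-convex tasks.

A fleet satisfies (6) if the states are the sets of running generators and $\operatorname{dist}(S,S')=\beta(S\triangle S')$. This changes switching costs by a factor of at most 2. For $N$ generators with equal startup costs, the singletons show that $\nu\ge\min\{N,\lfloor2\rho\rfloor\}$. A guarantee covering all tasks that satisfy (6) must therefore be linear in $\rho$ on large fleets.

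## 9 Conclusion and Future Work

For fast-responding generators on one bus with exact predictions, the competitive ratio can be bounded independently of the fleet size. With comparable incremental costs, its optimal order is the number of doublings between the prediction window and the longest break-even time.

For unrestricted incremental costs we have not closed the gap in Corollary 1(b), which is at most a factor $O((\log\log R)^2)$. We conjecture that the lower bound there is the right order. Smaller constants, efficient implementation, evaluation on traces and the inclusion of storage are left for future work.

## Appendix A: Proof of Theorem 1

Let $Y$ be the sum, over all blocks and rows, of the clock value at which the row closes. Define
$$E^*=\sum_t\Big(p(t)v^*(t)+\sum_n\pi_nu_n^*(t)\Big).$$
Lemma 2(i) and $u_n^*\le L_ny_n^*$ give $E^*\le2\,\mathrm{OPT}$.

Let $\Phi_r^*(B)$ be the expression (3) with $L(S_t\cap N_j)$ replaced by $\sum_{n\in N_j}u_n^*(t)$. In every slot,
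$$\int_0^{p}\Big(a-\sum_{n:\pi_n\le x}u_n^*\Big)dx=pv^*+\sum_n\min\{\pi_n,p\}\,u_n^*.$$
Summing over the slots gives
$$\sum_ta(t)\min\{p(t),\pi\}+\sum_B\sum_r\Phi_r^*(B)\le E^*.\tag{7}$$

### A.1 The Online Cost

**Lemma 3.** *LEASE$(w)$ pays at most $9\lambda Y+3\,\mathrm{OPT}$.*

*Proof.* The final budgets of all accounts sum to $\lambda Y$. A generator bought by an account is held to the end of the period, which has fewer than $R_n$ slots. This costs at most $2\beta_n$. By (4), all leases together cost at most $8\lambda Y$.

Now sum (5) over all closings. Shortage costs do not increase when generators are added. So the adopted schedules and the final shortage costs together cost at most $\lambda Y$.

The first two terms of (2) remain. We have $c_gh\le c_gs^*+\sum_n\eta_nc_gu_n^*\le c_gs^*+\sum_no_nu_n^*$, so the first sums to at most OPT. By (7), the second sums to at most $2\,\mathrm{OPT}$. ∎

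### A.2 Targets Defined by the Optimum

For an account of group $\Gamma$, let $S^*$ be the set of members of $\Gamma$ that the optimum runs at some time in the account's period. The *target* of the account is $b^*=2\beta(S^*)$.

For a block $B$ and $t\in B$, let $X_t^*$ consist of the light generators that the optimum runs in slot $t$, together with the heavy generators that have $u_n^*(t)>\ell_n$. Put
$$C_B=\operatorname{com}(X^*)+\sum_r\Phi_r^*(B).$$

**Lemma 4.** *The targets sum to at most $4H\,\mathrm{OPT}_{\rm hv}$, and $\sum_BC_B\le8\,\mathrm{OPT}$.*

*Proof.* The periods of a heavy generator $n$ have length at least $R_n/2$. By (1), charging $\beta_n$ for every period met by a run of length $\tau$ costs at most $2(\beta_n+c_n\tau)$. Each heavy generator lies in $H$ groups. This proves the first claim.

Since $\beta_n\le Wc_n$ for light generators, (1) shows that their part of the schedules $X^*$ costs at most $2\,\mathrm{OPT}$.

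If a heavy generator has $u_n^*(t)>\ell_n$, then $\ell_n<L_n$, and so $\ell_n=\beta_n/\pi_n$. Hence $c_n<\beta_n<\pi_nu_n^*(t)$, and starting and running it for that slot costs at most $2\pi_nu_n^*(t)$. These costs total at most $2E^*$.

With (7), we get $\sum_BC_B\le2\,\mathrm{OPT}+3E^*\le8\,\mathrm{OPT}$. ∎

### A.3 Replacing the Optimum's Generators

Call a row *funded* at a given moment if each of its accounts satisfies $b\ge b^*$.

**Lemma 5.** *If row $r$ is funded at some moment in the processing of block $B$, then $\Phi_r(A\cup X^*)\le\Phi_r^*(B)$ at that moment.*

*Proof.* Fix $t\in B$ and $j\equiv r\pmod M$. It suffices to show
$$L\big((A\cup X_t^*)\cap N_j\big)\ge\sum_{n\in N_j}u_n^*(t).\tag{8}$$
The light generators and the groups $\Gamma_{k,Q}$ with $Q\in\mathcal Q(r)$ partition the fleet, so we prove (8) on each part separately. For the light generators it follows from the definition of $X^*$.

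Fix one of these groups, $\Gamma=\Gamma_{k,Q}$. Let $S^*$ be the set of its current account, and let $U=\Gamma\cap N_j$. If $S^*$ is empty, there is nothing to prove. Otherwise choose a power of two $z$ with $\beta(S^*)\le z<2\beta(S^*)$, and put $G=G(z)$. Since the row is funded, $G\subseteq A$. All of $S^*$ appears in the list that defines $G$.

**Step 1: the members of $U$ form a prefix of that list.** Take $n\in U$ and $n'\in\Gamma\setminus U$, so that $j_n\le j<j_{n'}$. Suppose that $\lfloor j_n/M\rfloor=\lfloor j_{n'}/M\rfloor$. Then $j_n\bmod M\le r<j_{n'}\bmod M$. This is impossible, because both residues lie in $Q$ and $Q\in\mathcal Q(r)$. Hence
$$j_{n'}-j_n\ge M-(|Q|-1)>M/2.$$
By Lemma 2(ii), $n$ has strictly higher density than $n'$.

**Step 2: $\ell(G\cap U)\ge\ell(S^*\cap U)$.** This is immediate if $G$ contains the prefix of Step 1. Otherwise $G\subseteq U$, and $G$ is not the whole list. So $\beta(G)\ge z\ge\beta(S^*)$, and thus $\beta(G\setminus S^*)\ge\beta(S^*\setminus G)$. Every member of $G\setminus S^*$ has at least the density of every member of $S^*\setminus G$. It follows that $\ell(G\cap U)=\ell(G)\ge\ell(S^*)$.

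**Step 3: passing to true capacities.** A member of $U$ has $u_n^*(t)=0$ unless it lies in $S^*$. It has $u_n^*(t)\le\ell_n$ unless it lies in $X_t^*$. By Step 2,
$$\sum_{n\in U}u_n^*(t)\le\ell(G\cap U)+\sum_{n\in X_t^*\cap U}(L_n-\ell_n)\le L\big((G\cup X_t^*)\cap U\big).$$
This is (8) restricted to $\Gamma$. ∎

### A.4 Bounding the Clocks

The quantity $Y$ is the integral over $\theta$ of the number of open rows, summed over the blocks. We split it between unfunded and funded rows.

Every open unfunded row adds at unit rate to some account that is below its target. Thus $\sum\min\{b,b^*\}$, taken over all accounts, grows at a rate no smaller than the number of such rows. By Lemma 4, unfunded rows contribute at most $4H\,\mathrm{OPT}_{\rm hv}$ to $Y$.

Now fix a block $B$. Let $J(\theta)$ be the set of open funded rows after all closings at clock value $\theta$. If it is nonempty, the pair $(J(\theta),X^*)$ violates (5). By Lemma 5,
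$$\lambda|J(\theta)|\,\theta<C_B.$$
So $J(\theta)$ is empty for $\theta\ge C_B/\lambda$, and
$$\int_0^\infty|J(\theta)|\,d\theta\le\int_0^{C_B/\lambda}\min\Big\{M,\frac{C_B}{\lambda\theta}\Big\}d\theta=(1+\ln M)\frac{C_B}\lambda.$$

Summing over the blocks and applying Lemma 4,
$$\lambda Y\le4KH(H+1)\,\mathrm{OPT}_{\rm hv}+8(1+H\ln2)\,\mathrm{OPT}.$$
Substituting into Lemma 3 and using $72\ln2<50$ proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

**The fleet.** For $k=1,\dots,K$, let
$$L_k=1,\qquad\beta_k=2^k,\qquad c_k=2^{-k}/W,\qquad o_k=\alpha_0,\qquad\eta_k=0.$$
Set $p(t)=P_{\max}=1$ and $h(t)=0$. Then $R_k=4^kW\le R$ and $\alpha\ge\alpha_0$.

**The input.** Call slot $iW$ *test $i$*. Demand is zero outside the tests. At test $i+1$ it is 1 if all of the algorithm's generators are off at test $i$, and 0 otherwise. All generators are off at test 0. This input is well defined, because at test $i$ the algorithm sees only up to slot $(i+1)W-1$.

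**The online cost.** Consider a run of generator $k$ that contains $m\ge1$ tests. It costs at least
$$2^k+(m-1)2^{-k}\ge2^{k-1}+m2^{-k}\ge\sqrt{2m}.\tag{9}$$

Let two consecutive demands occur at tests $i$ and $i+g$, and call this a *gap* of length $g$.

- If $g=1$, no generator is on at test $i$, and the algorithm pays 1 to the grid.
- If $g\ge2$, some generator is on at each of the tests $i,\dots,i+g-2$, and none is on at tests $i-1$ and $i+g-1$. By (9) and subadditivity of the square root, the runs containing these $g-1$ tests cost at least $\sqrt{2(g-1)}\ge\sqrt g$.

Different gaps are charged different costs. So the online cost satisfies $\mathrm{ALG}\ge\sum\sqrt g$, where the sum runs over all gaps.

Moreover, $\mathrm{ALG}\to\infty$ as $T\to\infty$. Indeed, among any two consecutive tests, at least one has a generator on or a unit of grid purchase. By (9), a run costs at least $2^{-K}$ per test that it contains.

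**The offline cost.** Strategy $k$ serves all demands with generator $k$. In each gap it either stays on or restarts, whichever is cheaper. A gap of length $g$ costs it at most $\min\{2^{k+1},g2^{-k}\}+\alpha_0$.

Each of these minima is at most $\sqrt{2g}$. As $k$ varies, they form one increasing and one decreasing geometric progression with ratio 2. Their sum is therefore at most $4\sqrt{2g}<6\sqrt g$.

The first demand costs any strategy at most $2^{K+1}+1$. Averaging over the $K$ strategies gives
$$\mathrm{OPT}\le\Big(\frac6K+\alpha_0\Big)\mathrm{ALG}+2^{K+1}+1.$$
Letting $T\to\infty$, the ratio is at least $(6/K+\alpha_0)^{-1}\ge\frac17\min\{K,1/\alpha_0\}$. ∎

## Appendix C: Proof of Theorem 3

**The fleet.** Let $N=2^q$ and $\Lambda=4q$. Since $\log(4q)\le2^q$, the hypothesis gives $\Lambda^{2N}\le W$. For $n=0,\dots,N-1$, let
$$\beta_n=1,\qquad c_n=1/R,\qquad L_n=\Lambda^n,\qquad o_n=\Lambda^{n-2N}/q,\qquad\eta_n=0.$$
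Set $p(t)=P_{\max}=2$ and $h(t)=0$.

**The input.** Draw $n^*$ uniformly from $\{0,\dots,N-1\}$. For $i=0,\dots,q$, let $I_i$ be the dyadic interval of length $2^{q-i}$ that contains $n^*$.

There are $q$ rounds of $2W$ slots each. If $I_i=[x,y]$, then round $i$ has demand $\Lambda^x$ in its first $\Lambda^{2N-x-y}\le W$ slots, and zero demand afterwards. Its total energy demand is $\Lambda^{2N-y}$.

**The offline cost.** Since $x\le n^*\le y$, generator $n^*$ can serve each round alone at a fuel cost of at most $1/q$. Keeping it on throughout gives
$$\mathrm{OPT}\le1+2qW/R+1\le3.$$

**The online cost.** Let $Z_i$ be the set of generators that the algorithm has ever started by slot $(2i-1)W$, with $Z_0=\emptyset$. Put $m_i=|Z_i\cap I_i|$.

Suppose $m_i=0$, and write $I_i=[x,y]$. The generators below $x$ have total capacity at most $\Lambda^x/3$. So at least two thirds of the round's energy comes from generators above $y$ or from the grid, at a unit cost of at least $\Lambda^{y+1-2N}/q$. This costs at least $2\Lambda/(3q)>1$. Therefore
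$$\mathrm{ALG}\ge|Z_q|+|\{1\le i\le q:m_i=0\}|.$$

The set $Z_{i-1}$ is determined before round $i$ enters the window. Given the history up to then, $I_i$ is a uniformly random half of $I_{i-1}$. Hence
$$\mathbb E\,m_i\le\tfrac12\,\mathbb E\,m_{i-1}+\mathbb E|Z_i\setminus Z_{i-1}|.$$
Summing over $i$ gives $\sum_i\mathbb E\,m_i\le2\,\mathbb E|Z_q|$. Consequently
$$\mathbb E\,\mathrm{ALG}\ge\frac12\sum_{i=1}^q\big(\mathbb E\,m_i+\Pr[m_i=0]\big)\ge\frac q2.$$
For some value of $n^*$, the expected online cost is thus at least $(q/6)\,\mathrm{OPT}$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Lower Bound

We may assume $\nu\ge2$. Let $S$ attain the packing index, and let $r=\max_{x\in S}\operatorname{dist}(x_0,x)$. Fix any $s_0\in S$.

All tasks equal the right side of (6), except that slot $iW$ adds a penalty to every state outside $S\setminus\{s_{i-1}\}$. Here $s_i$ denotes the algorithm's state in slot $iW$. It is chosen before slot $(i+1)W$ becomes visible. For a given horizon, take the penalty so large that paying it once gives a ratio above $\nu$. We may then assume $s_i\in S\setminus\{s_{i-1}\}$.

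In round $i\ge2$, the algorithm pays at least $\operatorname{dist}(s_{i-1},s_i)\ge\nu r/\rho$.

Let $\nu-1$ offline strategies occupy the points of $S\setminus\{s_{i-1}\}$ in slot $iW$. After that slot, the one at $s_i$ moves to $s_{i-1}$. Together they pay $\operatorname{dist}(s_{i-1},s_i)$ for this move, and at most $(\nu-1)r/\rho$ per round for tasks. Hence
$$(\nu-1)\,\mathrm{OPT}\le2\,\mathrm{ALG}+O(\nu r).$$
Letting the horizon grow gives a ratio of at least $(\nu-1)/2$.

### D.2 Upper Bound

We use the following result [14, 15]. On a metric with $k$ points and diameter $\Delta$, the deterministic work function algorithm pays at most $2k-1$ times the optimum, plus $2k\Delta$.

**Epochs.** Cut time into epochs of $\lceil\rho\rceil$ blocks. Let $V(E)$ be the optimal cost of epoch $E$ when started from $x_0$.

A full epoch has at least $R$ slots. By (6), the optimum's task cost in it is at least its least distance from $x_0$ during the epoch. Its total cost in the epoch is therefore at least its distance from $x_0$ at the end of the epoch. This pays for reaching the optimum's state at the start of the next epoch, so $\sum_EV(E)\le2\,\mathrm{OPT}$. It remains to serve each epoch, and return to $x_0$, at cost $O(\nu)V(E)$.

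**The algorithm.** At the start of block $i$ of an epoch, compute the optimal cost $V_i$ of its first $i$ blocks from $x_0$. If $V_i=0$, stay at $x_0$ at no cost. Otherwise let $r$ be the least power of two with $r\ge V_i$, and put $\varepsilon=(\nu+1)r/\rho$.

In the ball of radius $r$ around $x_0$, fix a maximal set $\mathcal N_r$ that contains $x_0$ and has pairwise distances at least $\varepsilon$. By Definition 1, $|\mathcal N_r|\le\nu$. By maximality, every point of the ball is within $\varepsilon$ of $\mathcal N_r$.

For $x\in\mathcal N_r$ and $i'\le i$, let $g_{i'}(x)$ be the least cost of serving block $i'$ from a starting point within $2\varepsilon$ of $x$. Simulate the work function algorithm on $\mathcal N_r$, from $x_0$, with tasks $g_1,\dots,g_i$. Let $x$ be the state in which it serves $g_i$.

Move to $x$, follow a path attaining $g_i(x)$, and return to $x$. This excursion from $x$ costs at most $2g_i(x)+4\varepsilon$. Return to $x_0$ whenever $r$ changes or the epoch ends. Consecutive moves between two slots are merged, which can only lower the cost.

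**Analysis.** Fix $r$, and let $i$ be the last block of the epoch that uses it. A path of cost $V_i\le r$ stays in the ball of radius $r$.

Track this path on $\mathcal N_r$ as follows. Whenever the path is more than $2\varepsilon$ away at the start of a block, relocate to a point of $\mathcal N_r$ within $\varepsilon$ of it. Since the previous relocation the path has moved some distance $\delta>\varepsilon$, so relocating costs at most $\delta+2\varepsilon\le3\delta$. Each task $g_{i'}$ costs the tracker at most what block $i'$ costs the path. The optimum on $\mathcal N_r$ is thus at most $4r$.

The diameter of $\mathcal N_r$ is at most $2r$, so the simulation costs at most $12\nu r$. The real cost incurred under this value of $r$ is at most
$$24\nu r+4\varepsilon\lceil\rho\rceil+2r=O(\nu r).$$
The values of $r$ used in the epoch sum to at most $4V(E)$. This completes the proof. ∎
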